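# Fair Boosted Densities via a Single Ratio Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the fairness guarantees for Fair Boosted Density Estimation, the algorithm of Soen, Husain and Nock. One inequality between the probabilities of two events gives the representation rate bound, and two uses of it give the statistical rate bound. Both bounds have optimal constants. As a consequence, the published "exact fairness" theorem is false as printed. Its conclusions hold verbatim once the step sizes are halved, and no smaller reduction suffices. The "relative fairness" theorem holds as printed, except that one inequality is not strict in the first round. The published per-round convergence bound also needs a correction. We prove it from Jensen's inequality, with the best possible variance term.

## 1 Introduction

One way to reduce bias in a learning pipeline is to replace the data distribution by a nearby fair one (Calmon et al., 2017; Celis et al., 2020). Soen, Husain and Nock (2023), henceforth SHN, do this by boosting. Their algorithm, Fair Boosted Density Estimation (FBDE), starts from a fair distribution and repeatedly reweights it by the exponential of a bounded classifier. Their main result, SHN Theorems 3.2 and 3.3, says that the output remains fair in two senses: ① the groups have comparable sizes, and ② they have comparable rates of positive outcomes.

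Their proof follows the algorithm round by round. It introduces two families of conditional normalizers, derives recursions for the marginals, and expands the statistical rate as a product. Each factor is then bounded, and a second recursion handles the representation rate. None of this bookkeeping is needed: it is enough to know the range of the final weight.

**Our Contributions.** We prove the fairness guarantee for arbitrary step sizes from one inequality, with no auxiliary lemma (Theorem 3.1). The exact and relative guarantees follow by summing the step sizes (Corollaries 3.2 and 3.3). We also give short proofs of the convergence guarantees (Theorems 3.5 and 3.6). Wherever one of our bounds is weaker than the printed one, Section 4 gives a counterexample to the printed one.

| SHN statement | Status as printed | Proved here |
|---|---|---|
| Theorem 3.2, exact fairness | Both claims can fail for every $T\ge2$ | The same conclusions with halved steps, and optimal conclusions for the original steps |
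| Theorem 3.3, relative fairness | True, except for one strict inequality at $T=1$ | The full statement, with "$\ge$" in that case |
| Theorem 3.5, KL drop | False with the function $\Gamma$ of their appendix | The statement with the largest valid $\Gamma$ |
| Theorem 3.6, total KL drop | Upper bounds true, lower bounds inherit $\Gamma$ | Both bounds, with the corrected $\Gamma$ |

**Related Work.** The only earlier proof of the FBDE guarantees that we know is SHN's. Their Appendix B correctly derives the two bounds of Theorem 3.1 in non-strict form; the error comes later, when the step sizes are substituted. We add the shorter route, strictness and optimality.

The tools are classical. Cranko and Nock (2019) write a boosted density as a single reweighting of the initial one. Husain et al. (2020) use that form to prove privacy, and SHN use it for sampling and for their upper bound on the KL drop. Our ratio inequality is the basic property of density ratio classes in robust Bayesian analysis (DeRobertis and Hartigan, 1981; Wasserman, 1992). The same cancellation of a normalizer underlies the bounded range property (Durfee and Rogers, 2019) of the exponential mechanism (McSherry and Talwar, 2007).

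For convergence, we follow SHN in reducing the KL drop to an exponential moment. The sharp bound on that moment is due to Bennett (1962), and is usually proved with a majorizing parabola (Raginsky and Sason, Appendix 2.A). We derive it by size biasing, a standard device in concentration of measure (see Arratia and Baxendale, 2015), and claim no novelty for the bound itself.

## 2 Setting and Motivation

Let $\mathcal Z=\mathcal X\times\mathcal Y\times\mathcal S$, where $\mathcal X$ is any measurable space of inputs, $\mathcal Y$ is a finite set of labels and $\mathcal S$ is a finite set of groups. Fix a label $y\in\mathcal Y$, the positive outcome. Marginals and conditionals of $Q$ are written $Q(s)$, $Q(y,s)$ and $Q(y\mid s)$. Logarithms are natural. Proofs are collected in the Appendix.

**Definition 2.1.** The *representation rate* and *statistical rate* of $Q$ are
$$
\mathrm{RR}(Q)=\min_{s,s'\in\mathcal S}\frac{Q(s)}{Q(s')},
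\qquad
\mathrm{SR}(Q)=\min_{s,s'\in\mathcal S}\frac{Q(y\mid s)}{Q(y\mid s')}.
$$

### 2.1 Why Ratios of Events?

The first criterion compares the probabilities of two events. The second is a product of two such comparisons:
$$
\frac{Q(y\mid s)}{Q(y\mid s')}=\frac{Q(y,s)}{Q(s)}\cdot\frac{Q(s')}{Q(y,s')}.
\tag{1}
$$
Normalizing constants cancel in each ratio, so they never have to be estimated.

## 3 Fair Boosted Density Estimator

### 3.1 Distribution Estimator

FBDE receives a data distribution $P$, a budget $\tau$ and an initial distribution $Q_0$. We assume that $Q_0(y,s)>0$ for all $s$, and that
$$
\mathrm{RR}(Q_0)\ge \mathrm{RR}_0>0,\qquad \mathrm{SR}(Q_0)\ge \mathrm{SR}_0>\tau>0.
$$
In round $t$, a weak learner returns a measurable classifier $c_t:\mathcal Z\to[-C,C]$, where $C>0$. The update is
$$
Q_t\propto e^{\vartheta_tc_t}\,Q_{t-1},
$$
with a step size, or *leverage*, $\vartheta_t\ge0$. Put $\lambda=\log(\mathrm{SR}_0/\tau)>0$. SHN's exact and relative leverages are
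$$
\vartheta^{\mathrm E}_t=\frac{\lambda}{C\,2^{t+1}},
\qquad
\vartheta^{\mathrm R}_t=\frac{\lambda}{4Ct}.
$$

After $T\ge1$ rounds, the relevant quantity is
$$
b=2C\sum_{t=1}^T\vartheta_t .
$$
We assume $b>0$, since otherwise $Q_T=Q_0$. For the two schemes,
$$
b^{\mathrm E}=\lambda\,(1-2^{-T}),
\qquad
b^{\mathrm R}=\frac\lambda2\sum_{t=1}^T\frac1t .
\tag{2}
$$

### 3.2 Fairness Guarantees

The $T$ updates together multiply $Q_0$ by a weight between $1$ and $e^b$, up to normalization. A ratio of two probabilities therefore loses at most a factor $e^b$.

**Theorem 3.1.** *For any leverages and any classifiers as above,*
$$
\mathrm{RR}(Q_T)\ge \mathrm{RR}_0\,e^{-b},
\qquad
\mathrm{SR}(Q_T)>\mathrm{SR}_0\,e^{-2b}.
$$

**Exact fairness** asks for a bound that does not depend on $T$.

**Corollary 3.2.** *For every $T\ge1$:*

1. *If $\vartheta_t=\vartheta_t^{\mathrm E}/2$, then $\mathrm{SR}(Q_T)>\tau$ and $\mathrm{RR}(Q_T)>\mathrm{RR}_0\sqrt{\tau/\mathrm{SR}_0}$.*
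2. *If $\vartheta_t=\vartheta_t^{\mathrm E}$, then $\mathrm{SR}(Q_T)>\tau^2/\mathrm{SR}_0$ and $\mathrm{RR}(Q_T)>\mathrm{RR}_0\,\tau/\mathrm{SR}_0$.*

SHN Theorem 3.2 asserts the conclusions of part 1 for the leverage of part 2. Its proof uses $2(1-2^{-T})\log(\tau/\mathrm{SR}_0)\ge\log(\tau/\mathrm{SR}_0)$. The logarithm is negative, so this fails for $T\ge2$.

**Relative fairness** lets the bound weaken slowly with $T$.

**Corollary 3.3.** *If $\vartheta_t=\vartheta_t^{\mathrm R}$, then for every $T\ge1$,*
$$
\mathrm{SR}(Q_T)>\tau^{1+\log T},
\qquad
\mathrm{RR}(Q_T)\ge \mathrm{RR}_0\Big(\sqrt{\tau/\mathrm{SR}_0}\Big)^{1+\log T}.
$$
*The second inequality is strict for $T\ge2$.*

When positive outcomes are common, the original exact leverage does meet the statistical rate budget.

**Proposition 3.4.** *If $Q_0(y\mid s)\ge1/2$ for all $s$, then $\mathrm{SR}(Q_T)\ge\mathrm{SR}_0\,e^{-b}$. In particular, $\vartheta_t=\vartheta_t^{\mathrm E}$ then gives $\mathrm{SR}(Q_T)>\tau$.*

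### 3.3 Convergence

The fairness results use only the boundedness of the classifiers. Progress towards $P$ also requires them to be informative. Assume $\mathrm{KL}(P,Q_0)<\infty$. Round $t$ satisfies the *weak learning assumption* (WLA) with constants $\gamma_P^t,\gamma_Q^t\in(0,1]$ if
$$
\mathbb E_P[c_t]\ge C\gamma_P^t,
\qquad
\mathbb E_{Q_{t-1}}[-c_t]\ge C\gamma_Q^t .
$$
Write $v_t=\mathrm{Var}_{Q_{t-1}}[c_t]$. For $0\le v\le C^2$, $d\ge C$ and $0<\gamma\le1$, define
$$
H(v,d)=\frac{d^2}{d^2+v}\Big(1-e^{-d-v/d}\Big),
\qquad
\Gamma^\star(v,\gamma)=-C-\log\Big(1-H\big(v,C(1+\gamma)\big)\Big).
\tag{3}
$$

**Theorem 3.5.** *If $\vartheta_t\le1$ and round $t$ satisfies the WLA, then*
$$
\mathrm{KL}(P,Q_{t-1})-\mathrm{KL}(P,Q_t)\ \ge\ \vartheta_t\Big(C\gamma_P^t+\Gamma^\star(v_t,\gamma_Q^t)\Big).
$$
*The function $\Gamma^\star$ is strictly decreasing in $v$ and strictly increasing in $\gamma$. At no pair with $0<v\le C^2(1-\gamma^2)$ can its value be replaced by a larger one.*

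That range contains every pair $(v_t,\gamma_Q^t)$ that can occur. The upper limit follows from $|c_t|\le C$ and the WLA. The variance is positive because an almost surely constant classifier cannot satisfy both WLA inequalities.

At the largest variance, (3) gives $\Gamma^\star=-\log(\cosh C-\gamma\sinh C)$. For $C=\log2$ this equals $\log\frac4{5-3\gamma}$, the term in the high boosting regime of Husain et al. (2020). Any smaller variance strictly improves on that term, which is the kind of improvement SHN sought.

Now let $\Delta(Q_T)=\mathrm{KL}(P,Q_0)-\mathrm{KL}(P,Q_T)$ and $\alpha(\gamma)=\min_{t\le T}\Gamma^\star(v_t,\gamma)/(\gamma C)$.

**Theorem 3.6.** *If every round has $\vartheta_t\le1$ and satisfies the WLA with constants $\gamma_P,\gamma_Q$, then*
$$
b\cdot\frac{\gamma_P+\gamma_Q\,\alpha(\gamma_Q)}2\ \le\ \Delta(Q_T)\ \le\ b .
$$

Substituting (2) gives the bounds for the exact and relative schemes.

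## 4 Examples

Both examples take $\mathcal X$ to be a single point and $\mathcal Y=\{0,1\}$, with positive outcome $1$. Under $P$ the label is independent of the group. SHN's initialization then keeps the law of the label and makes the groups uniform, so $\mathrm{RR}_0=\mathrm{SR}_0=1$.

**Data Fairness.** One family shows that both constants of Theorem 3.1 are optimal, even under the WLA.

**Proposition 4.1.** *Fix $T$, any leverages with $b>0$, and $p\in(0,1)$. Put $k=e^b$. There is a run of FBDE from SHN's initialization, with $Q_0(1\mid s)=p$ for all $s$, that satisfies the WLA in every round and has*
$$
\mathrm{RR}(Q_T)=\frac1k,
\qquad
\mathrm{SR}(Q_T)=\frac{1+(k-1)p}{k\,\big(k-(k-1)p\big)}\ \xrightarrow[p\to0]{}\ \frac1{k^2}.
\tag{4}
$$

Whenever $b>\lambda/2$, both conclusions of SHN Theorem 3.2 therefore fail for small $p$. This covers $\vartheta^{\mathrm E}$ at every $T\ge2$. It also covers $\kappa\vartheta^{\mathrm E}$ for any $\kappa>1/2$ and large $T$, so the halving in Corollary 3.2 is necessary. For instance, $\vartheta^{\mathrm E}$ with $\tau=0.8$, $T=2$ and $p=0.1$ gives
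$$
\mathrm{SR}(Q_2)\approx0.740<0.8,
\qquad
\mathrm{RR}(Q_2)\approx0.846<\sqrt{0.8}\approx0.894 .
$$

Formula (4) also settles the boundary cases. At $T=1$ both schemes have $b=\lambda/2$ and $\mathrm{RR}(Q_1)=\sqrt\tau$, so the non-strict case in Corollary 3.3 is unavoidable. For fixed $p<1/2$ and leverage $\vartheta^{\mathrm E}$, the statistical rate tends to a limit below $\tau$ as $T\to\infty$. Hence the threshold $1/2$ in Proposition 3.4 cannot be lowered.

On the Minneapolis data, SHN report a representation rate of $0.847$ against a predicted $0.894$, and attribute the gap to numerical error. The observed value is consistent with the bound $0.8$ from part 2 of Corollary 3.2.

**KL Drop.** The function defined in SHN's Appendix D simplifies to
$$
\Gamma(v,\gamma)=-\log\Big(\cosh C-\frac{\sinh C}2\Big(1+\gamma-\frac v{C^2}\Big)\Big).
$$
It comes from a quadratic that is claimed to dominate $e^x$ on $[-C,C]$. For $C=\log2$, however, that quadratic equals $7/8$ at $x=0$.

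The resulting bound fails too. Take $C=\log 2$, $\tau=0.8$ and twelve groups. Let $P$ give the first group mass $3/4$ and divide the rest equally. Let $c_1=C$ on the first group and $c_1=-C/5$ elsewhere. The WLA holds with equality for $\gamma_P=7/10$ and $\gamma_Q=1/10$, and $v_1=11C^2/100$. Thus
$$
\Gamma(v_1,\gamma_Q)=-\log\frac{703}{800}>\frac{97}{800}>C\gamma_Q .
$$
For every $\vartheta_1\in(0,1]$, Jensen's inequality bounds the actual drop by
$$
\vartheta_1\mathbb E_P[c_1]-\log\mathbb E_{Q_0}[e^{\vartheta_1c_1}]
\le\vartheta_1(C\gamma_P+C\gamma_Q)
<\vartheta_1\big(C\gamma_P+\Gamma(v_1,\gamma_Q)\big).
$$
This contradicts SHN Theorem 3.5. With $\vartheta_1=\lambda/(4C)$, it also contradicts both lower bounds of SHN Theorem 3.6 at $T=1$.

## 5 Limitations and Conclusion

The worst-case fairness of FBDE is governed by the single number $b$. The conclusions of the published exact fairness theorem hold for all inputs precisely when $b<\lambda/2$.

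Our results concern the distribution $Q_T$ itself and do not account for the error of an approximate sampler. Our counterexamples concern worst-case guarantees, and particular runs may be much fairer. We have not rerun SHN's experiments.

# Appendix

Appendices A and B contain the whole proof of the fairness guarantees. Appendix C treats common positive outcomes, D and E treat convergence, and F constructs the extremal example.

## A Proof of Theorem 3.1

By the update rule, $Q_T\propto w\,Q_0$, where $w=\exp\sum_{t\le T}\vartheta_t(c_t+C)$ takes values in $[1,e^b]$. So for any events $A,B$ of positive $Q_0$-probability,
$$
\frac{Q_T(A)}{Q_T(B)}=\frac{\int_Aw\,dQ_0}{\int_Bw\,dQ_0}\ \ge\ e^{-b}\,\frac{Q_0(A)}{Q_0(B)}.
\tag{5}
$$
Equality requires $w=1$ almost everywhere on $A$ and $w=e^b$ almost everywhere on $B$. Hence (5) is strict when $Q_0(A\cap B)>0$.

Applying (5) to two groups gives the representation rate bound. Applying it to both factors of (1) gives the statistical rate bound, which is strict because the events in each factor are nested. ∎

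## B Proof of Corollaries 3.2 and 3.3

Substitute (2) and $e^{-\lambda}=\tau/\mathrm{SR}_0$ into Theorem 3.1.

For $\vartheta^{\mathrm E}/2$ we have $b<\lambda/2$, and for $\vartheta^{\mathrm E}$ we have $b<\lambda$. This gives Corollary 3.2.

For $\vartheta^{\mathrm R}$ we have $b\le\frac\lambda2(1+\log T)$, strictly when $T\ge2$. Since $\mathrm{SR}_0\le1$, we also have $\mathrm{SR}_0(\tau/\mathrm{SR}_0)^{1+\log T}\ge\tau^{1+\log T}$. This gives Corollary 3.3. ∎

## C Proof of Proposition 3.4

Let $k=e^b$, $p=Q_0(y\mid s)$ and $p'=Q_0(y\mid s')$. Since $1\le w\le k$,
$$
Q_T(y\mid s)\ge\frac p{p+k(1-p)},
\qquad
Q_T(y\mid s')\le\frac{kp'}{kp'+1-p'}.
$$
The second denominator minus the first is $(k-1)(p+p'-1)\ge0$. Therefore
$$
\frac{Q_T(y\mid s)}{Q_T(y\mid s')}\ge\frac p{kp'}\ge\frac{\mathrm{SR}_0}k .
$$
The last claim follows from $b^{\mathrm E}<\lambda$. ∎

## D Proof of Theorem 3.5

**Monotonicity.** The function $g(u)=\int_0^1e^{-ru}\,dr$ is convex and strictly decreasing, and $u\,g(u)=1-e^{-u}$. Hence $H(v,d)=d\,g(d+v/d)$, which strictly decreases in $v$. For $d\ge C\ge\sqrt v$, the first factor of $H$ in (3) is nondecreasing in $d$ and the second is strictly increasing. This gives both claims about $\Gamma^\star$.

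**The bound.** Unmarked expectations are under $Q_{t-1}$. Let $U=C-c_t\ge0$ and $d=\mathbb E[U]$. Then $\mathbb E[U^2]=d^2+v_t$, and the WLA gives $d\ge C(1+\gamma_Q^t)$. Jensen's inequality for the probability measure $(U/d)\,Q_{t-1}$ yields
$$
1-\mathbb E[e^{-U}]=\mathbb E[U g(U)]
\ \ge\ d\,g\!\left(\frac{\mathbb E[U^2]}d\right)
=H(v_t,d)\ \ge\ H\big(v_t,C(1+\gamma_Q^t)\big).
\tag{6}
$$
Equivalently, $-\log\mathbb E[e^{c_t}]\ge\Gamma^\star(v_t,\gamma_Q^t)$. The update rule and the concavity of $x\mapsto x^{\vartheta_t}$ now give
$$
\begin{aligned}
\mathrm{KL}(P,Q_{t-1})-\mathrm{KL}(P,Q_t)
&=\vartheta_t\,\mathbb E_P[c_t]-\log\mathbb E[e^{\vartheta_tc_t}]\\
&\ge\vartheta_t\big(\mathbb E_P[c_t]-\log\mathbb E[e^{c_t}]\big)\\
&\ge\vartheta_t\big(C\gamma_P^t+\Gamma^\star(v_t,\gamma_Q^t)\big).
\end{aligned}
$$

**Optimality.** Given $0<v\le C^2(1-\gamma^2)$, set $d=C(1+\gamma)$ and $L=d+v/d$, so that $d<L\le2C$. Take a two-point input space. Let $c_1=C-L$ on a point of $Q_0$-mass $d/L$, and $c_1=C$ on the other. Then $c_1$ has mean $-C\gamma$ and variance $v$ under $Q_0$.

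The variable $U$ has only one nonzero value, so (6) holds with equality for $\gamma_Q^1=\gamma$. Choose $P$ of full support with $\mathbb E_P[c_1]>0$, and set $\gamma_P^1=\mathbb E_P[c_1]/C$ and $\vartheta_1=1$. Every inequality above is then an equality. ∎

## E Proof of Theorem 3.6

Summing Theorem 3.5 over $t$ and using $C\sum_t\vartheta_t=b/2$ gives the lower bound. For the upper bound, $1\le w\le e^b$ gives
$$
\Delta(Q_T)=\mathbb E_P\left[\log\frac{w}{\mathbb E_{Q_0}[w]}\right]\le b. \qquad ∎
$$

## F Proof of Proposition 4.1

Let $\mathcal S=\{1,\dots,n\}$ with $n>2k+2$; in particular $n\ge5$. Under $P$, give group $3$ mass $4/5$, divide the rest equally, and let $P(1\mid s)=p$ for all $s$. Then $Q_0(s)=1/n$ and $Q_0(1\mid s)=p$.

Writing points as (label, group), put
$$
G=\{(1,1),\,(0,2),\,(0,3),\,(1,3)\},
$$
so that $Q_0(G)=2/n$. In every round let $c_t=C$ on $G$ and $c_t=-C$ elsewhere. Then $w=k$ on $G$ and $w=1$ elsewhere.

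**Weak learning.** We have $P(G)\ge4/5$ and $Q_{t-1}(G)\le2k/(2k+n-2)$ for all $t\le T$. So every round satisfies the WLA with
$$
\gamma_P=\frac35,
\qquad
\gamma_Q=\frac{n-2-2k}{n-2+2k}>0 .
$$

**Representation rate.** The group masses under $Q_T$ are proportional to
$$
1+(k-1)p,\quad k-(k-1)p,\quad k,\quad 1,\ \dots,\ 1 .
$$
The smallest is $1$ and the largest is $k$, so $\mathrm{RR}(Q_T)=1/k$.

**Statistical rate.** The positive rates in groups $1$ and $2$ are, respectively,
$$
\frac{kp}{1+(k-1)p}>p
\qquad\text{and}\qquad
\frac p{k-(k-1)p}<p .
$$
Every other group has rate $p$. Dividing the second rate by the first gives (4). ∎
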